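# Dynamic Pricing with Discounting: Which Demand Curves Stay Hard?

Claude

*Autonomous unpublished manuscript*

**Abstract**

A seller who learns a parametric demand curve under a discount factor $\rho$ has minimax regret of order $\sqrt H$, where $H=1/(1-\rho)$. The hard demand curve behind this bound changes with $\rho$. We ask what happens on curves that stay fixed as $\rho\to1$. For each $a\in(0,1/2)$, we characterize exactly the sets of curves on which one policy can have regret $\mathcal O(H^a)$, and we show that knowing $\rho$ does not enlarge them. For two-parameter linear, logit and exponential demand, they are the sets covered by countably many graphs on which the optimal price is a $(1-a)$-Hölder function of the optimal revenue. Their largest Hausdorff dimension is $1+a$. The largest set with regret $o(\sqrt H)$ has dimension $3/2$. If regret $\mathcal O(H^a)$ is required only along a sequence of discount factors, the largest dimension is $1+2a$. Finally, for every policy, the curves with regret $\Omega(\sqrt H)$ at all large $H$ form a set of dimension $2$, although this set can have zero area.

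**Keywords:** *dynamic pricing, discounting, regret, superefficiency, Hausdorff dimension*

## 1 Introduction

A retailer who launches a product faces a single demand curve. The discount factor between successive customers is set by other things, such as store traffic and interest rates. It is therefore natural to hold the curve fixed and ask how the cost of learning it grows as the retailer becomes more patient.

Feng, Dawande, Janakiraman and Qi (2024) [henceforth, FDJQ] introduce discounting into the models of Broder and Rusmevichientong (2012) [BR] and Keskin and Zeevi (2014) [KZ]. They show that the worst-case regret grows like $\sqrt H$, up to a logarithm in the second model. Their Theorem 1 is worded as if one parameter were hard for all large discount factors and horizons. Its proof, however, selects the parameter after both are given. This leaves a question open: **on which fixed demand curves can a policy beat $\sqrt H$, and must any curve stay hard?**

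The answer depends on how the optimal price varies with the optimal revenue. A seller who prices nearly optimally learns the optimal revenue at no extra cost. Regret can be small exactly where this number, together with limited exploration, determines the optimal price well enough.

### 1.1 Summary of Contributions

Section 2 characterizes the parameter sets on which regret $\mathcal O(H^a)$ is attainable (Theorem 1). The result allows any number of parameters and loses no logarithmic factor. It implies that, in the one-parameter class used for the lower bounds of BR and FDJQ, no fixed curve need be hard (Corollary 1).

Section 3 determines the sizes of the exceptional sets. For two-parameter models and $0<a<1/2$, the results are as follows.

| Regret of a policy at a fixed curve | Set of such curves | Theorem |
|---|---|---|
| $\mathcal O(H^a)$ | largest possible dimension $1+a$ | 2 |
| $o(\sqrt H)$ | largest possible dimension $3/2$ | 2 |
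| $\mathcal O(H^a)$ along a sequence | largest possible dimension $1+2a$ | 3 |
| $\Omega(\sqrt H)$ at all large $H$ | always dimension $2$, possibly zero area | 4 |

Theorem 3 also shows that almost every curve eventually has regret at least $\sqrt H/(\log H)^{1+\varepsilon}$, and that the exponent $1$ is sharp.

### 1.2 Technical Highlights

All our lower bounds follow from one inequality for pairs of parameters (Lemma 1). It uses the Kullback–Leibler (KL) method of BR, but it applies to every nearby pair and needs no uninformative price.

The upper bounds use a procedure that we call *revenue matching*. The seller posts a price, observes the average revenue, and moves to the optimal price of a candidate curve whose optimal revenue fits the observation. A price error $e$ biases the observation by order $e^2$. On a $(1-a)$-Hölder graph, the next error is thus of order $e^{2(1-a)}$, plus noise. This is a local contraction when $a<1/2$.

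### 1.3 Literature Review

The closest result is due to Kleinberg and Leighton (2003). For a particular one-parameter family, they show that every strategy has regret $\Omega(\sqrt T)$ for infinitely many horizons $T$, at almost every parameter. Dai et al. (2026) prove related almost-sure bounds for nonparametric pricing with menus. Hanneke et al. (2026) study learning a price from samples of a fixed distribution. In the other direction, logarithmic regret is known for well-separated families (BR) and when demand at an incumbent price is known (KZ). Bu et al. (2022) interpolate between the logarithmic and square-root regimes using offline data. To our knowledge, neither the structure nor the dimension of the exceptional sets has been determined before.

Our question is a pricing analogue of superefficiency in estimation (Le Cam 1953). Selecting the first plausible hypothesis from a list is an old device; see Cover (1973). The covering and Cantor-set arguments for Theorems 3 and 4 are adapted from the classical theory of well and badly approximable numbers; see Schmidt (1966) and Falconer (2003, Chapter 10).

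## 2 Regret on a Fixed Demand Curve

Prices lie in $\mathcal P=[p_{\min},p_{\max}]\subset(0,\infty)$. The unknown parameter $z$ lies in a compact convex set $\mathcal Z\subset\mathbb R^n$ with nonempty interior. Mean demand $d(p;z)$ is twice continuously differentiable. Given the past and the current price $P_t$, demand in period $t$ follows one of two models:

- it is Bernoulli with mean $d(P_t;z)$, bounded away from $0$ and $1$, as in BR; or
- it is normal with mean $d(P_t;z)$ and fixed variance $\sigma^2>0$, which covers KZ with Gaussian shocks.

Let $r(p;z)=p\,d(p;z)$, with maximizer $p^*(z)$ and maximum $r^*(z)$. The letters $c,C$ denote positive constants that may change between lines. They depend only on the problem class unless stated otherwise.

**Assumption 1.** *The map $p^*$ is Lipschitz, and for all $p$ and $z$,*
$$c\,(p-p^*(z))^2\le r^*(z)-r(p;z)\le C\,(p-p^*(z))^2 .$$

**Assumption 2.** *There are prices $\bar p_1,\dots,\bar p_k$ such that $\bar d(z)=(d(\bar p_l;z))_{l\le k}$ satisfies $\|\bar d(z)-\bar d(z')\|\ge c\|z-z'\|$.*

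Assumption 1 holds if every revenue curve has a unique, interior, nondegenerate maximum. Assumption 2 follows by compactness from the identifiability and Fisher-information conditions of BR.

A *policy* $\psi$ is a non-anticipating, possibly randomized pricing rule that does not depend on $\rho$ or $T$. Its regret is
$$\mathrm{Regret}(z,\psi,\rho,T)=\sum_{1\le t\le T}\rho^{t-1}\,\mathbb E_z\,[r^*(z)-r(P_t;z)].$$
We write $\mathrm{Reg}_H(z)$ for the case $T=\infty$, $\rho=1-1/H$, and $U_T(z)$ for the case $\rho=1$. Both are nondecreasing in their index. Since $\rho^{t-1}\ge1/2$ for $t\le H/2$,
$$\mathrm{Regret}(z,\psi,\rho,T)\ge\tfrac12\,U_{\min\{T,H/2\}}(z).\tag{1}$$

A *tuned family* uses a separate policy $\psi_H$ for each real $H\ge1$, as do the policies proposed in FDJQ. In that case $\mathrm{Reg}_H$ refers to $\psi_H$. Asymptotic statements at a parameter $z$ refer to $H\to\infty$, and **their implied constants may depend on $z$**.

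### 2.1 A Lower Bound on the Regret

For two parameters, write $\Delta z=z-z'$, $\Delta p=p^*(z)-p^*(z')$ and $\Delta r=r^*(z)-r^*(z')$.

**Lemma 1.** *There are constants $c_1,C_1>0$ with the following property. Let $H,R\ge1$, and suppose that a policy has $U_{H/2}\le2R$ at both $z$ and $z'$. If $\|\Delta z\|\le c_1R^{-1/2}$, then*
$$|\Delta p|\le C_1\sqrt R\,\big(|\Delta r|+H^{-1/2}\big).$$
*By (1), this applies whenever $\mathrm{Reg}_H\le R$ at both parameters.*

Taking $R$ of order $H^a$ and optimizing over $H$ leads to the following notion.

**Definition 1.** For $a\in(0,1/2)$, a set $A\subseteq\mathcal Z$ is *$a$-thin* if, for some $L<\infty$,
$$|\Delta p|\le L\big(|\Delta r|+\|\Delta z\|^{1/a}\big)^{1-a}\qquad\text{for all }z,z'\in A.$$

### 2.2 An Asymptotically Tight Learning Algorithm

To *explore for $m$ rounds* is to post each $\bar p_l$ for $m$ periods and compute the least-squares estimate in $\mathcal Z$ from these observations alone. All ties and free choices are resolved lexicographically.

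**Revenue matching.** The inputs are a nonempty compact set $S\subseteq\mathcal Z$, a continuous penalty $\pi\ge0$, and an integer $n_0\ge1$. Start from some $z_0\in S$. In block $j=0,1,\dots$, post $p^*(z_j)$ for $n_j=2^jn_0$ periods, record the average revenue $\hat r_j$, and choose
$$z_{j+1}\in\arg\min_{z'\in S}\ \big\{|r^*(z')-\hat r_j|+\pi(z')\big\}.$$

Our policy combines this procedure with a screening step.

**Inputs:** A countable list of compact sets $A_i$, where $A_i$ is $a_i$-thin.

**Description:** Epoch $s=1,2,\dots$ lasts $N=2^s$ periods. Carry out the following steps until the epoch ends.

- **Screening.** Explore for $s^3$ rounds. Let $B$ be the closed ball of radius $s^{-1/2}$ around the estimate.
- **If no $A_i$ meets $B$.** Explore for $\lceil\sqrt N\rceil$ rounds to obtain $\hat z$, and then post $p^*(\hat z)$.
- **Otherwise.** Let $i$ be the first index for which $A_i$ meets $B$. Explore for $\lceil N^{a_i}\rceil$ rounds to obtain $\hat z$. Run revenue matching with $S=A_i\cap B$, $\pi(z')=\|z'-\hat z\|^{1/a_i}$ and $n_0=1$.

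**Proposition 1.** *If $A_i$ is the first listed set containing $z$, this policy has $\mathrm{Reg}_H(z)=\mathcal O(H^{a_i})$. If $z$ lies outside the closure of $\bigcup_iA_i$, it has $\mathrm{Reg}_H(z)=\mathcal O(\sqrt H)$.*

**Theorem 1.** *Under Assumptions 1 and 2, the following are equivalent for every $a\in(0,1/2)$ and every $E\subseteq\mathcal Z$.*

*(i) Some tuned family has $\mathrm{Reg}_H(z)=\mathcal O(H^a)$ at each $z\in E$.*

*(ii) Some policy has $\mathrm{Reg}_H(z)=\mathcal O(H^a)$ at each $z\in E$.*

*(iii) $E$ is a countable union of $a$-thin sets.*

**Corollary 1.** *Let $d(p;z)=\frac12+z-zp$, $\mathcal P=[\frac34,\frac54]$ and $\mathcal Z=[\frac13,1]$. For every $a>0$, some deterministic policy has $\mathrm{Reg}_H(z)=\mathcal O(H^a)$ at every $z\in\mathcal Z$.*

This is the class in Theorem 1 of FDJQ. That theorem is therefore false if its parameter is required to be independent of $\rho$ and $T$. The minimax statement that its proof establishes is unaffected.

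## 3 The Size of the Exceptional Sets

We now consider models in which the optimal price and the optimal revenue vary independently. Assumptions 1–3 hold throughout this section, and $\dim$ denotes Hausdorff dimension.

**Assumption 3.** *We have $n\ge2$, and there is a map $w:\mathcal Z\to\mathbb R^{n-2}$ such that $\Phi=(p^*,r^*,w)$ is bi-Lipschitz onto its image.*

When $n=2$, there is no $w$. The standard families satisfy the assumption because $z$ is a smooth function of $(p^*,r^*)$:

- For linear demand $z_1-z_2p$, we have $z_1=2r^*/p^*$ and $z_2=r^*/(p^*)^2$.
- For logit demand $1/(1+e^{z_1p+z_2})$, we have $z_1=1/(p^*-r^*)$ and $z_2=\log(p^*/r^*-1)-z_1p^*$.
- For exponential demand $e^{-z_1p-z_2}$, we have $z_1=1/p^*$ and $z_2=\log(p^*/r^*)-1$.

### 3.1 Curves That Are Easy at All Large Discount Factors

**Corollary 2.** *If $n=2$, the conditions of Theorem 1 hold if and only if $E$ is covered by countably many sets $\{z:p^*(z)=f_i(r^*(z))\}$, where each $f_i:\mathbb R\to\mathbb R$ is Hölder continuous with exponent $1-a$.*

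**Theorem 2.**

*(a) For every tuned family and every $a\in(0,1/2)$,*
$$\dim\{z:\mathrm{Reg}_H(z)=\mathcal O(H^a)\}\le n-1+a.$$

*(b) There is an $\varepsilon_0>0$, depending only on the problem class, such that every tuned family satisfies*
$$\dim\Big\{z:\limsup_{H\to\infty}\mathrm{Reg}_H(z)/\sqrt H<\varepsilon_0\Big\}\le n-\tfrac12 .$$

*(c) A single policy attains equality in (a) for all $a$. Its regret is $o(\sqrt H)$ on a set of dimension $n-\frac12$, and is $\mathcal O(\sqrt H)$ at every $z\in\mathcal Z$.*

The attainable dimension thus jumps from $n-\frac12$ to $n$ when $o(\sqrt H)$ is relaxed to $\mathcal O(\sqrt H)$.

### 3.2 Curves That Are Easy Along a Sequence of Discount Factors

The remaining results concern policies, and this restriction is necessary. A tuned family that posts a constant price $p(H)$, sweeping $\mathcal P$ repeatedly as $H$ grows, has zero regret at every $z$ for some arbitrarily large values of $H$.

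**Theorem 3.**

*(a) Let $a\in(0,1/2)$. Every policy satisfies*
$$\dim\Big\{z:\liminf_{H\to\infty}\mathrm{Reg}_H(z)/H^a<\infty\Big\}\le n-1+2a,$$
*and some policy attains equality.*

*(b) For every policy, every $\varepsilon>0$ and almost every $z$, we have $\mathrm{Reg}_H(z)\ge\sqrt H/(\log H)^{1+\varepsilon}$ for all large $H$.*

*(c) There is a policy such that, for almost every $z$ and every $\varepsilon>0$, we have $\mathrm{Reg}_H(z)\le\sqrt H/(\log H)^{1-\varepsilon}$ along a sequence $H\to\infty$.*

### 3.3 Curves That Stay Hard

Call $z$ *persistently hard* for $\psi$ if there are $c_z,N_z>0$ such that
$$\mathrm{Regret}(z,\psi,\rho,T)\ge c_z\sqrt{\min\{T,H\}}\qquad\text{whenever }\min\{T,H\}\ge N_z .$$

**Theorem 4.** *For every policy, the persistently hard parameters form a set of dimension $n$. For at least one of them, $c_z$ and $N_z$ depend only on the problem class. For some policy, this set has Lebesgue measure zero.*

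The fixed-parameter lower bound that fails in Corollary 1 therefore holds for two-parameter linear, logit and exponential demand. However, drawing the parameter from a density may find a persistently hard curve with probability zero.

## 4 Concluding Remarks

Three questions remain open.

- Theorem 1 covers every exponent strictly between $0$ and $1/2$. We have not characterized the sets with logarithmic regret. For regret $o(\sqrt H)$, we obtain the exact largest dimension but not a full characterization.
- Our guarantees are pointwise. It would be useful to know the smallest worst-case regret compatible with a prescribed list of thin sets.
- With several products, the seller observes a vector of demands at the optimal prices. We do not know what replaces the Hölder graphs in that setting.

## Appendix A Proofs of the Results in Section 2

### A.1 Proof of Lemma 1

Let $\delta=|\Delta p|$, which we may assume is positive. Put $N=\lceil KR/\delta^2\rceil$, where $K\ge p_{\max}^2$ is a constant fixed below. Then $N\le2KR/\delta^2$. If $N>H/2$, we get $\delta^2\le4KR/H$, as required.

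Suppose that $N\le H/2$. Define
$$X=\sum_{t\le N}(P_t-p^*(z))^2,\qquad X'=\sum_{t\le N}(P_t-p^*(z'))^2 .$$
Assumption 1 gives $\mathbb E_zX\le CR$ and $\mathbb E_{z'}X'\le CR$. On every path, $X+X'\ge N\delta^2/2$. By Markov's inequality,
$$\mathbb P_z(X\ge N\delta^2/4)\le 4C/K,\qquad \mathbb P_{z'}(X<N\delta^2/4)\le 4C/K .$$
Fix $K$ so that these bounds are at most $1/4$. The two laws of the first $N$ periods are then at total variation distance at least $1/2$. By Pinsker's inequality, their KL divergence is at least $1/2$.

Let $g(p)=d(p;z)-d(p;z')$. In both demand models, the one-period divergence at price $p$ is at most $Cg(p)^2$. Since $d$ has bounded mixed derivatives, $g$ is $C\|\Delta z\|$-Lipschitz. Moreover,
$$p^*(z)\,g(p^*(z))=\Delta r+\big[r^*(z')-r(p^*(z);z')\big],$$
and the bracket lies in $[0,C\delta^2]$. Hence
$$|g(p)|\le C\big(|\Delta r|+\delta^2+\|\Delta z\|\,|p-p^*(z)|\big).$$
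The chain rule for KL divergence, together with $\delta\le C\|\Delta z\|$, yields
$$\frac12\le C\big(N|\Delta r|^2+N\delta^4+\|\Delta z\|^2\,\mathbb E_zX\big)\le CR\,\frac{|\Delta r|^2}{\delta^2}+CR\|\Delta z\|^2 .$$
For small $c_1$, the last term is at most $1/4$. Thus $\delta^2\le4CR|\Delta r|^2$. ■

### A.2 Proof of Proposition 1

**Preliminary results.** Let $\bar D$ be the vector of average demands in $m$ exploration rounds. The least-squares estimate satisfies $\|\bar d(\hat z)-\bar d(z)\|\le2\|\bar D-\bar d(z)\|$. Assumption 2 and sub-Gaussian concentration give, for all $x,q>0$,
$$\mathbb P_z(\|\hat z-z\|>x)\le Ce^{-cmx^2},\qquad \mathbb E_z\|\hat z-z\|^q\le C_q\,m^{-q/2}.\tag{A-1}$$

In revenue matching, put $e_j=|p^*(z_j)-p^*(z)|$ and $\xi_j=\hat r_j-r(p^*(z_j);z)$. Given the history before block $j$, the second moment of $\xi_j$ is at most $C/n_j$. If $z\in S$, the choice of $z_{j+1}$ and the triangle inequality give
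$$|r^*(z_{j+1})-r^*(z)|+\pi(z_{j+1})\le2|\hat r_j-r^*(z)|+\pi(z)\le Ce_j^2+2|\xi_j|+\pi(z).\tag{A-2}$$

**Proof of the proposition.** Constants here may also depend on $z$ and the list. In epoch $s$, screening costs at most $Cs^3$. By (A-1), the event $z\notin B$ contributes at most $C2^se^{-cs^2}\le C$. From now on, condition on screening data for which $z\in B$.

Let $A_i$ be the first set containing $z$, and put $a=a_i$ and $\gamma=1-a$. The finitely many earlier sets are at positive distance from $z$. For large $s$, the policy therefore selects $i$, and $z\in S$. We have
$$\|z_{j+1}-z\|^{1/a}\le2^{1/a}\big(\pi(z_{j+1})+\pi(z)\big).$$
Combining this with (A-2) and the thinness of $A_i$ gives
$$e_{j+1}^2\le C\big(e_j^{4\gamma}+|\xi_j|^{2\gamma}+\|\hat z-z\|^{2\gamma/a}\big).$$
Both $z_j$ and $z$ lie in $B$, so $e_j\le Cs^{-1/2}$. Since $4\gamma>2$, the term $Ce_j^{4\gamma}$ is at most $e_j^2/4$ for large $s$.

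Let $v_j$ be the conditional mean of $e_j^2$. The estimate $\hat z$ uses at least $N^a$ fresh rounds, so (A-1) gives
$$v_{j+1}\le v_j/4+C2^{-j\gamma}+CN^{-\gamma}.$$
Only blocks with $2^j\le N$ can occur. For these, the recursion implies
$$2^{(j+1)\gamma}v_{j+1}\le\tfrac12\,2^{j\gamma}v_j+C,$$
and hence $v_j\le C2^{-j\gamma}$. Matching thus costs at most $C\sum_{2^j\le N}2^{j(1-\gamma)}\le CN^a$. The exploration that precedes it also costs at most $CN^a$. Summing over epochs gives $U_T(z)\le CT^a$ for all $T$.

If $z$ is outside the closure of $\bigcup_iA_i$, then for large $s$ no listed set meets $B$. By (A-1), the epoch costs at most $C(\sqrt N+N/\sqrt N)$. Thus $U_T(z)\le C\sqrt T$.

Finally, $\mathrm{Reg}_H(z)=(1-\rho)\sum_{T\ge1}\rho^{T-1}U_T(z)$. This is the average of $U_T(z)$ over a geometric horizon with mean $H$. Jensen's inequality gives both claims. ■

### A.3 Proofs of Theorem 1 and Corollary 1

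**Proof of Theorem 1.** The closure of an $a$-thin set is $a$-thin, so Proposition 1 shows that (iii) implies (ii). Clearly (ii) implies (i).

Assume (i). Since $\mathrm{Reg}_H\le CH$, the set $E$ is covered by the sets
$$E_K=\{z:\mathrm{Reg}_H(z)\le KH^a\text{ for all }H\ge1\},\qquad K=1,2,\dots$$
It suffices to show that each is $a$-thin. For distinct $z,z'\in E_K$, put
$$x=|\Delta r|+\|\Delta z\|^{1/a},\qquad \kappa=(c_1^2/K)^{1/a},\qquad H=\kappa x^{-2}.$$
If $H<1$, then $x>\sqrt\kappa$, so $|\Delta p|\le p_{\max}(x/\sqrt\kappa)^{1-a}$. Otherwise, take $R=KH^a=c_1^2x^{-2a}$. Then $c_1R^{-1/2}=x^a\ge\|\Delta z\|$. Lemma 1, applied to $\psi_H$, gives
$$|\Delta p|\le C_1c_1(1+\kappa^{-1/2})\,x^{1-a}.\qquad■$$

**Proof of Corollary 1.** We may assume $a<1/2$. In this class,
$$p^*(z)=\frac12+\frac1{4z},\qquad r^*(z)=\frac1{16z}+\frac14+\frac z4,\qquad r^*(z)-r(p;z)=z\,(p-p^*(z))^2 .$$
Assumptions 1 and 2 hold, with $\bar p_1=3/4$. The derivative of $r^*$ vanishes only at $z=1/2$. Thus $\mathcal Z$ is the union of $\{1/2\}$ and countably many compact intervals on each of which $p^*$ is a Lipschitz function of $r^*$. All these sets are $a$-thin, and Proposition 1 applies. ■

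## Appendix B Proofs of the Results in Section 3

### Preliminary Results

Write $y=(r^*,w)$, so that $\Phi=(p^*,y)$. The map $\Phi$ preserves dimension and null sets. By invariance of domain, its image contains a closed box $I\times J\times W$ with nonempty interior, in the coordinates $(p^*,r^*,w)$. We use four standard facts.

**(G1)** A $\gamma$-Hölder graph over a bounded subset of $\mathbb R^{n-1}$, with $0<\gamma\le1$, has dimension at most $n-\gamma$. Indeed, $\mathcal O(h^{-(n-1)}h^{\gamma-1})$ cubes of side $h$ cover it.

**(G2)** For each $\gamma\in(0,1)$, some $\gamma$-Hölder function on $[0,1]$ has a graph of dimension $2-\gamma$ (Besicovitch and Ursell 1937).

**(G3)** Let $F\subseteq\mathbb R^{n-m}\times\mathbb R^m$. If its slice over every point of a cube in $\mathbb R^m$ has dimension at least $s>0$, then $\dim F\ge m+s$ (Mattila 1995, Theorem 7.7).

**(G4)** In a nested construction of closed intervals, suppose that each interval of level $i-1$ contains at least $m_i\ge2$ intervals of level $i$. Suppose also that these are separated by gaps of at least $g_i$, where $g_i$ strictly decreases. Then the limit set has dimension at least
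$$\liminf_{i\to\infty}\frac{\log(m_1\cdots m_{i-1})}{-\log(m_ig_i)}$$
(Falconer 2003, Example 4.6).

### B.1 Proofs of Corollary 2 and Theorem 2

**Lemma B.1.** *Every $a$-thin set is a finite union of sets on which $|\Delta p|\le L'\|\Delta y\|^{1-a}$ for some $L'<\infty$.*

**Proof.** Thinness gives $|\Delta p|\le L|\Delta r|^{1-a}+L\|\Delta z\|^{(1-a)/a}$. We have $(1-a)/a>1$ and $\|\Delta z\|\le C(|\Delta p|+\|\Delta y\|)$. On subsets of small enough diameter, the last term is therefore at most $(|\Delta p|+\|\Delta y\|)/2$. Rearrange and use the boundedness of $y$. ■

**Proof of Corollary 2.** Each of the stated graphs is $a$-thin. Conversely, Lemma B.1 splits a thin set into Hölder graphs over subsets of $\mathbb R$. Each such function $f$ extends to $\mathbb R$ as $x\mapsto\inf_u\{f(u)+L'|x-u|^{1-a}\}$. ■

**Proof of Theorem 2.** Part (a) follows from Theorem 1, Lemma B.1 and (G1).

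For (b), let $\varepsilon_0<1$. The set in question is covered by the sets
$$F_K=\{z:\mathrm{Reg}_H(z)\le\varepsilon_0\sqrt H\text{ for all }H\ge K\},$$
over integers $K\ge\varepsilon_0^{-2}$. Take $z,z'\in F_K$ with $\delta=|\Delta p|\le K^{-1/4}$, and suppose that $\|\Delta y\|<\delta^2$. Then $|\Delta r|<\delta^2$ and $\|\Delta z\|\le C\delta$.

Set $H=\delta^{-4}\ge K$ and $R=\varepsilon_0\delta^{-2}\ge1$. If $\varepsilon_0$ is small enough, then $C\delta\le c_1R^{-1/2}$, and Lemma 1 gives
$$\delta\le2C_1\sqrt{\varepsilon_0}\,\delta<\delta,$$
a contradiction. Hence $|\Delta p|\le\|\Delta y\|^{1/2}$ whenever $|\Delta p|\le K^{-1/4}$. So $\Phi(F_K)$ is a finite union of $\frac12$-Hölder graphs, and (G1) applies.

For (c), let $a_1,a_2,\dots$ enumerate the rationals in $(0,1/2)$. Choose disjoint closed rectangles in $I\times J$ that shrink to a point $x_0$ lying in none of them. By (G2) and rescaling, the $i$th rectangle contains a compact graph $\Gamma_i$ of dimension $1+a_i$ on which price is a $(1-a_i)$-Hölder function of revenue. Put
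$$A_0=\Phi^{-1}(\{x_0\}\times W),\qquad A_i=\Phi^{-1}(\Gamma_i\times W)\quad(i\ge1),$$
and let $a_0=1/4$.

These sets are disjoint and compact, their union is closed, and $A_i$ is $a_i$-thin. The policy of Proposition 1 has regret $\mathcal O(H^{a_i})$ on $A_i$ and $\mathcal O(\sqrt H)$ elsewhere. By (G3), $\dim A_i\ge n-1+a_i$ for $i\ge1$. The union over $a_i\le a$ gives equality in (a). The union over all $i$ has dimension $n-\frac12$. ■

### B.2 Proof of Theorem 3

The first lemma bounds the set of curves that are easy at one discount factor. The second constructs large sets of such curves.

**Lemma B.2.** *Let $1\le R\le\sqrt H$. For any policy, $\Phi(\{z:\mathrm{Reg}_H(z)\le R\})$ is covered by $CRH^{(n-1)/2}$ cubes of side $H^{-1/2}$. In particular, its volume is at most $CR/\sqrt H$.*

**Proof.** Cover $\Phi(\mathcal Z)$ by $C\sqrt R\,H^{(n-1)/2}$ cells of width $\kappa R^{-1/2}$ in the price coordinate and $\kappa H^{-1/2}$ in the others. For a small constant $\kappa$, two parameters in one cell satisfy $\|\Delta z\|\le c_1R^{-1/2}$. If both have regret at most $R$, Lemma 1 gives $|\Delta p|\le C\sqrt{R/H}$. Thus $C\sqrt R$ cubes suffice for each cell. ■

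**Lemma B.3.** *Let $1\le R\le\sqrt H$, $\ell=\log(eH/R^2)$ and $\theta\in\mathbb R$. Define*
$$S(H,R,\theta)=\Big\{z\in\mathcal Z:\ \mathrm{dist}\big(R\,r^*(z)-\sqrt R\,p^*(z)-\theta,\ \mathbb Z\big)\le R/\sqrt H\Big\}.$$
*Some policy has $\mathrm{Reg}_H\le CR\ell$ on this set, and has $U_T\le C(R\ell+T/R)$ on $\mathcal Z$ for every $T$.*

**Proof.** Write $S^\circ=S(H,R,\theta)$. For $z,z'\in S^\circ$, the number $R\Delta r-\sqrt R\Delta p$ is within $2R/\sqrt H$ of an integer. Therefore
$$\mathrm{dist}(\sqrt R\Delta p,\mathbb Z)\le R|\Delta r|+2R/\sqrt H .$$
It follows that
$$|\Delta p|\le\sqrt R\,\big(|\Delta r|+2H^{-1/2}\big)\qquad\text{whenever }\sqrt R\,|\Delta p|\le\tfrac12.\tag{B-1}$$

We choose below a small constant $\kappa$, and then a large constant $K\ge1$. Explore for $m=\lceil KR\ell\rceil$ rounds, at cost at most $CR\ell$. Let $B$ be the closed ball of radius $\kappa R^{-1/2}$ around the estimate $\hat z$. If $S^\circ\cap B$ is empty, post $p^*(\hat z)$ forever. Otherwise, run revenue matching on $S^\circ\cap B$ with $\pi=0$ and $n_0=\lceil R^2\rceil$.

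Every price after exploration is within $C(\kappa R^{-1/2}+\|\hat z-z\|)$ of $p^*(z)$. Together with (A-1), this proves the bound on $U_T$.

Now let $z\in S^\circ$, and first condition on exploration data for which $z\in B$. Then $e_j\le C\kappa R^{-1/2}$ for all $j$. For small $\kappa$, (B-1) applies, and (A-2) gives
$$e_{j+1}^2\le CR\,(e_j^4+\xi_j^2+1/H)\le e_j^2/4+CR\,(\xi_j^2+1/H).$$
Since $e_0^2\le1/(4R)\le R/n_0$, induction shows that the conditional mean of $e_j^2$ is at most $CR(1/n_j+1/H)$. Block $j$ has discount weight at most $\min\{n_j,H\}$, and all weights sum to at most $H$. Matching therefore costs at most
$$CR\Big(1+\sum_{j\ge0}\min\{1,H/n_j\}\Big)\le CR\ell .$$

By Cauchy–Schwarz and (A-1), the event $z\notin B$ contributes, in each period after exploration, at most
$$C\,\mathbb E_z\big[\|\hat z-z\|^2;\ z\notin B\big]\le Cm^{-1}e^{-c\kappa^2K\ell}.$$
For large $K$, this is at most $CR^{-1}e^{-\ell}\le CR/H$. Its discounted sum is at most $CR$. ■

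**Proof of Theorem 3.**

*Bounds for every policy.* Let $a<b<1/2$. Suppose that $\liminf\mathrm{Reg}_H(z)/H^a<\infty$. Monotonicity in $H$ gives $\mathrm{Reg}_{2^j}(z)\le2^{jb}$ for infinitely many $j$. Thus, for any $j_0$, the covers from Lemma B.2 with $H=2^j$, $R=2^{jb}$ and $j\ge j_0$ together cover all such points. The sum of the $s$th powers of their diameters is at most a constant times
$$\sum_{j\ge j_0}2^{j(2b+n-1-s)/2}.$$
This tends to $0$ as $j_0\to\infty$ if $s>n-1+2b$. Letting $b\downarrow a$ proves the inequality in (a).

For (b), apply Lemma B.2 with $H=2^j$ and $R=2^{j/2}j^{-1-\varepsilon/2}$ for large $j$. The resulting volumes are summable. By Borel–Cantelli, almost every $z$ has $\mathrm{Reg}_{2^j}(z)>2^{j/2}j^{-1-\varepsilon/2}$ for all large $j$. Monotonicity gives (b).

*A common construction.* Take triples $(H_i,R_i,\theta_i)$ with $H_i\ge e$ and $1\le R_i\le\sqrt{H_i}$. Let $S_i$ and $\ell_i$ be the corresponding sets and logarithms in Lemma B.3. Run the policies of that lemma in succession, starting each afresh, and give the $i$th one $N_i=\lceil H_i\log H_i\rceil$ periods.

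At $H=H_i$, all periods after the $i$th run have total weight at most $H_ie^{-N_i/H_i}\le1$. Delaying the $i$th run only reduces its weights. An earlier run $j$ costs at most $CN_j/R_j$, because $R_j\ell_j\le H_j/R_j$. Hence
$$\mathrm{Reg}_{H_i}(z)\le C\Big(R_i\ell_i+\sum_{j<i}N_j/R_j\Big)\qquad\text{for }z\in S_i.\tag{B-2}$$

*Equality in (a).* For $i\ge i_0$, with $i_0$ large, take $H_i=2^{i!}$, $R_i=H_i^a/\log H_i$ and $\theta_i=0$. Since $\sum_{j<i}N_j=H_i^{o(1)}$, (B-2) gives $\mathrm{Reg}_{H_i}=\mathcal O(H_i^a)$ on $\bigcap_iS_i$.

Fix $(p,w)\in I\times W$. In the revenue coordinate, $\Phi(S_i)$ meets $J$ in a periodic family of intervals of length $2H_i^{-1/2}$ and period $1/R_i$. Keep those lying entirely inside an interval kept at the previous level, starting from $J$. Then (G4) applies with $g_i=1/(2R_i)$ and, for $i>i_0$, $m_i=\lfloor R_iH_{i-1}^{-1/2}\rfloor$. We have
$$\log m_{i-1}\sim a\log H_{i-1},\qquad -\log(m_ig_i)\sim\tfrac12\log H_{i-1}.$$
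Every such slice of $\Phi(\bigcap_iS_i)$ therefore has dimension at least $2a$. By (G3), $\dim\bigcap_iS_i\ge n-1+2a$.

*Part (c).* For $i\ge2$, take $H_i=(i!)^8$ and $R_i=(i!)^4/i$. Then $\ell_i=\log(ei^2)$, and
$$\sum_{j<i}N_j/R_j\le Ci^3(\log i)\,((i-1)!)^4=CR_i\log i .$$
By (B-2), $\mathrm{Reg}_{H_i}\le C\sqrt{H_i}\,(\log i)/i$ on $S_i$. Since $\log H_i\le8i\log i$, this is at most $\sqrt{H_i}/(\log H_i)^{1-\varepsilon}$ for all large $i$.

Draw the $\theta_i$ independently and uniformly from $[0,1]$. For each $z$, the events $\{z\in S_i\}$ are independent and have probabilities $2/i$. Infinitely many of them therefore occur almost surely. By Fubini's theorem, some fixed sequence $(\theta_i)$ places almost every $z$ in infinitely many $S_i$. This proves (c). ■

### B.3 Proof of Theorem 4

Fix an integer $M\ge4$ and a point $y\in J\times W$. Identify $p\in I$ with the parameter $\Phi^{-1}(p,y)$. Any two of these parameters satisfy $\Delta r=0$ and $\|\Delta z\|\le C_2|\Delta p|$, where $C_2$ depends only on the class.

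Choose $\varepsilon\in(0,1)$ with $C_2\sqrt\varepsilon\le c_1$ and $C_1\sqrt\varepsilon<1/M$. Choose a closed subinterval of $I$ of length $\lambda_0\in(0,\sqrt\varepsilon\,]$, and put
$$\lambda_j=\lambda_0M^{-j},\qquad H_j=\lambda_j^{-4},\qquad R_j=\varepsilon\lambda_j^{-2}\ge1 .$$
Call a point *$j$-easy* if $U_{H_j/2}\le2R_j$ there. Two $j$-easy points within distance $\lambda_j$ satisfy $\|\Delta z\|\le c_1R_j^{-1/2}$. By Lemma 1, their distance is in fact at most
$$C_1\sqrt{R_j/H_j}=C_1\sqrt\varepsilon\,\lambda_j<\lambda_{j+1}.$$

Consequently, if an interval of length $\lambda_j$ is divided into $M$ equal closed subintervals, at most two contain a $j$-easy point. Keep $M-2$ subintervals that contain none, and repeat at each level, starting from the chosen interval. Let $F_y$ be the limit set.

Splitting mass equally among the retained subintervals defines a probability measure on $F_y$. It gives mass at most $2(M-2)^{-j}$ to any interval shorter than $\lambda_j$. The mass distribution principle yields
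$$\dim F_y\ge\frac{\log(M-2)}{\log M}.$$

Every point of $F_y$ has $U_{H_j/2}>2\varepsilon\sqrt{H_j}$ for all $j$. Since $H_{j+1}=M^4H_j$, monotonicity gives
$$U_T\ge2\varepsilon M^{-2}\sqrt T\qquad\text{for all }T\ge H_0/2 .$$
By (1), each such point is persistently hard, with constants that depend only on $M$ and the class. Taking $M=4$ proves the second assertion of the theorem.

By (G3), the persistently hard set has dimension at least $n-1+\log(M-2)/\log M$. Letting $M\to\infty$ proves the first assertion. The last assertion follows from Theorem 3(c). ■
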